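# Incoherence Can Last Doubly Exponentially Long When Predictive Models Keep Their Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A goal-conditioned predictive model acts as though its future moves will be made by the agents in its training data. Douglas et al. (2024) named this *predictor-policy incoherence* and showed that re-training the model on its own actions removes it. Their analysis replaces the training data in every round. We ask how long the cure takes if the old data are kept. Consider a Markov Decision Process with horizon $T$ and at most $m$ actions per state, and a perfect predictor that is pre-trained on random play and sees the last $L$ states. We prove that the worst-case number $K$ of rounds needed to reach three quarters of the optimal return satisfies
$$\log\log K=\frac{T-L}{2}\log m+O(\log (mT)).$$
One six-state game attains this for all $L$ at once. Context length therefore has an enormous effect, even though the environment is fully observed and the optimal policy needs no memory. The cause is a delusion: a model conditioned on success expects to be lucky, and it learns slowly wherever it overestimates its chance of arriving. We also prove lower and upper bounds with the same exponent for sampled episodes.

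## 1. Introduction

A predictive model can be turned into an agent by telling it that the episode will succeed and playing the actions it predicts. Douglas et al. (2024) describe two ways in which this fails even for a perfect predictor. The agent can be *deluded* about the consequences of its actions. It can also be *incoherent*, avoiding good plans because the agents in its data would have spoiled them later. Their remedy for both is to train the model on its own roll-outs.

In their formal treatment, each model is fitted only to the roll-outs of its predecessor. Often, however, new roll-outs are added to a corpus that still contains the earlier ones. This is also a standard protection against model collapse (Gerstgrasser et al., 2024). Since incoherence comes from data about less competent agents, keeping those data must have a cost. How large is it?

One might expect accumulation only to shrink the step taken in round $k$ to about $1/k$, turning a linear number of rounds into an exponential one. This is what happens when the model sees the whole history. With a shorter context, the two failure modes interact. The model pools lucky and skilful histories that end in the same way. Old lucky successes then dominate the contexts in which it most needs to change, and its own play seldom returns there. This adds a second exponential.

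| Training data | Context | Worst-case rounds to reach $\frac34$ of the optimum |
|---|---|---|
| Latest batch only | Any | $O(T\log m)$ |
| All batches | Whole history | $m^{\Theta(T)}$ |
| All batches | Last $L$ states | $\exp\big(m^{(T-L)/2}(mT)^{\pm O(1)}\big)$ |

*Table 1. The cost of keeping data. The first row is a baseline (Lemma A.2). The others are Corollary 3.5.*

### 1.1 Contributions

- We give a six-state game in which incoherence persists for doubly exponentially many rounds. Discounting old data at any fixed rate still leaves exponentially many (Theorem 3.3).
- We prove a matching upper bound for every MDP and every context length, independent of the number of states (Theorem 3.4).
- We prove both bounds for a model that learns from one sampled episode at a time (Theorems 4.1 and 4.2).

## 2. Related Work

### 2.1 Iterated goal-conditioning

Goal-conditioning is the expectation-maximisation update of Dayan and Hinton (1997). Its convergence is studied by Štrupl et al. (2022), Douglas et al. (2024) and Karwowski and Douglas (2025). Russo (2026) characterises one step as a trust-region update. Brun and Sun (2026) give polynomial rates in discounted MDPs, with an instance-dependent exponent. These convergence results use only the latest policy's data.

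### 2.2 Accumulating data

Ferbach et al. (2024) study curated self-training without sequential decisions. Hardt (2026, Section 6.2) shows that accumulation slows re-training from a geometric to a polynomial rate when real and synthetic data have the same distribution of contexts. In our setting the agent determines that distribution, which is the source of the difficulty. The Online Decision Transformer (Zheng et al., 2022) fine-tunes on a replay buffer seeded with offline data. Our sampled process is a form of cumulative proportional reinforcement, whose convergence in perfect-information games was proved by Laslier and Walliser (2005).

### 2.3 Luck and delusion

Ortega et al. (2021) explain the delusions of sequence models through confounding. Paster et al. (2022) and Brandfonbrener et al. (2022) show that conditioning on an outcome can mistake luck for skill. Russo (2026, Proposition 6.1) uses the ratio between success-conditioned and actual occupancies to bound the effect of estimation error. We find that such a ratio also sets the speed of re-training when there is no estimation error.

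### 2.4 Slow optimisation and context length

The closest lower bound we know is that of Li et al. (2021): softmax policy gradient can need a number of steps doubly exponential in the effective horizon. It concerns a different update and a different construction. Chen et al. (2021, Section 5.3) observe that offline Decision Transformers benefit from long contexts even where one state is thought to suffice. Yuan and Xie (2026) give coverage arguments in favour of Markov states. We know of no earlier result that determines re-training time as a function of context length.

## 3. Characterising the Cost of Keeping Data

We fix a finite MDP with horizon $T$, starting state $s_1$ and transition kernel $\tau$. Each state has between $1$ and $m$ legal actions, where $m\ge2$. The reward $R$ is binary, with a law depending on $(s_T,a_T)$. The return is $J(\pi)=p_\pi(R=1)$, and its maximum $J^*$ is assumed positive. Logarithms are natural.

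### 3.1 A game in which luck hides skill

**Example 3.1 (Autopilot game).** Let $q=m^{-1/2}$. In the state *start*, the agent chooses between a bus and a car. The bus leads to the state *bus*, and the car to the state *auto*. The remaining rules are as follows.

- *Auto* persists with probability $q$. Otherwise the autopilot hands over, and the state becomes *steer*.
- *Steer* has $m$ actions. The one correct action leads to *steer* again. Any other leads to *skid* with probability $q/(1+q)$, and to *crash* otherwise.
- *Skid* persists with probability $q$, and otherwise becomes *crash*.
- *Bus* and *crash* are absorbing.

Only *start* and *steer* offer a choice. After the last action, one more transition produces $s_{T+1}$. The reward is $0$ if this state is *crash*, a fair coin if it is *bus*, and $1$ otherwise.

Taking the car and steering correctly gives $J^*=1$. A model trained on random play prefers the bus, because random drivers crash. This is the incoherence of the three cards game of Douglas et al. The new ingredient is the autopilot. Most successful drivers seen steering late in the game were carried most of the way by luck.

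### 3.2 Re-training on an accumulating corpus

For $1\le L\le T$, the *context* at time $t$ is
$$h_t=(t,s_u,a_u,\dots,a_{t-1},s_t),\qquad u=\max(1,t-L+1).$$
Thus $L=1$ gives Markov policies and $L=T$ gives the whole history. The contexts themselves form an MDP. We write $V^\pi(h)$ and $Q^\pi(h,a)$ for success probabilities, $V^*(h)$ for the optimal one, and $d^\pi(h)$ for the probability of visiting $h$.

Following Douglas et al., the goal-conditioning operator and the incoherence are
$$\mathcal G(\pi)(a|h)=\pi(a|h)\frac{Q^\pi(h,a)}{V^\pi(h)},\qquad \kappa(\pi)=\sum_h D_{KL}\big(\mathcal G(\pi)(\cdot|h)\,\|\,\pi(\cdot|h)\big).$$
Only *live* contexts matter, meaning those that lie on some successful trajectory of positive probability under random play. All sums are restricted to these.

**Definition 3.2.** Let $\pi_0$ be uniform, and let $M^\pi(h,a)=p_\pi(h,a,R=1)$. Given positive batch weights $w_0=1,w_1,w_2,\dots$, *accumulated re-training* is
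$$N_k=\sum_{j=0}^k w_jM^{\pi_j},\qquad \pi_{k+1}(a|h)=\frac{N_k(h,a)}{N_k(h)},$$
where $N_k(h)=\sum_aN_k(h,a)$. We write $J_k=J(\pi_k)$, $W_k=\sum_{j\le k}w_j$ and $n_k=N_k(h_1)$.

This is the perfect predictor of the whole corpus, conditioned on $R=1$. Keeping only the last term of the sum would give $\pi_{k+1}=\mathcal G(\pi_k)$.

### 3.3 How delusion slows the removal of incoherence

Definition 3.2 rearranges to
$$\pi_{k+1}(a|h)\propto\pi_k(a|h)\big(1+\eta_k(h)Q^{\pi_k}(h,a)\big),\qquad \eta_k(h)=\frac{w_k}{n_{k-1}}\cdot\frac{d^{\pi_k}(h)}{\hat d_k(h)}.$$
Here $\hat d_k(h)=N_{k-1}(h)/n_{k-1}$ is the probability with which the conditioned model *predicts* that it will visit $h$. The step size at $h$ is proportional to the real probability of arriving there divided by the predicted one.

Informally, and up to factors polynomial in $m$ and $T$, the autopilot game with $L=1$ and equal weights behaves as follows. Luck gives every steering context a pre-training success mass of about $q^T$. In round $k$, the agent takes the car with probability about $q^T/k$ and survives with probability about $q^T$. The new mass after $k$ rounds is therefore about $q^{2T}\log k$. It matches the old mass only when $\log k\approx q^{-T}=m^{T/2}$.

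To state this precisely, put
$$\Lambda=\frac{m^{(T-L-2)/2}}{T^4}.$$

**Theorem 3.3.** *Consider the autopilot game with $T\ge10$ and $\Lambda\ge1$, and any batch weights. If $k\ge1$ and*
$$\sum_{j=1}^{k-1}\frac{w_j}{W_{j-1}}\le\frac{\Lambda}{20},$$
*then $J_k\le\frac12$ and $\kappa(\pi_k)\ge\frac1{200}$.*

With equal weights, the condition holds whenever $1+\log k\le\Lambda/20$. Discounting the corpus by a factor $\lambda\in(0,1)$ in every round amounts to taking $w_j=\lambda^{-j}$. The condition then holds whenever $k\le\lambda\Lambda/20$.

The next result shows that no MDP is substantially worse.

**Theorem 3.4.** *With equal weights, in every MDP, $J_k$ is nondecreasing and*
$$1-\frac{J_k}{J^*}\le\frac{20\,T^2\,m^{(T-L)/2}\log m}{\log(k+2)}.$$
*If $L=T$, or if the state transitions are deterministic, then also, for $k\ge1$,*
$$1-\frac{J_k}{J^*}\le\frac{T\log m}{\log(1+k/2)}.$$

The proof compares how successful optimal trajectories arrive at a context with how the corpus says they arrive there. It weights this discrepancy by the ratio of the optimal value to the current value at that context.

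**Corollary 3.5.** *Let $K$ be the largest value, over all MDPs with parameters $T$ and $m$, of the first round at which $J_k\ge\frac34J^*$ under equal weights. For $T\ge25$ and every $L$,*
$$\frac{m^{(T-L-2)/2}}{40\,T^4}\le\log K\le80\,T^2m^{(T-L)/2}\log m.$$
*For $L=T$, we have $K=m^{\Theta(T)}$.*

The slowdown is not explained by small steps alone. Averaging the policies, through $\pi_{k+1}=\frac k{k+1}\pi_k+\frac1{k+1}\mathcal G(\pi_k)$, takes only $m^{O(T)}$ rounds for every $L$ (Lemma A.2).

Theorem 3.4 is proved in Appendix A. Theorem 3.3 and Corollary 3.5 are proved in Appendix B.

## 4. Results for Sampled Episodes

Definition 3.2 uses exact distributions, so one might hope that sampling noise provides an escape. In the *sampled process*, we keep $N_0=M^{\pi_0}$. Round $k\ge1$ plays one episode with $\pi_k$ and adds it to the corpus with weight $w\in(0,1]$. The pre-training data thus count as $1/w$ episodes.

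**Theorem 4.1.** *In the autopilot game with $T\ge10$ and $\Lambda\ge1$, for every $w$ and $k$,*
$$\Pr\Big(\max_{1\le j\le k}J_j>\tfrac12\Big)\le\frac{30\log(1+4wk)}{\Lambda}.$$

For the converse, let $\nu$ be the smallest positive value of $p_{\pi_0}(h_t,a_t,h_{t+1},R=1)$, where $h_{T+1}$ just records success.

**Theorem 4.2.** *There is an absolute constant $b$ with the following property. In any MDP, let $\varepsilon,\delta\in(0,1)$ and $w\le(\varepsilon\delta\nu m^{-T})^b$. With probability at least $1-\delta$, we have $J_k\ge J^*-\varepsilon$ for every $k$ such that*
$$\log(1+wk)\ge\frac{4\,T\,m^{(T-L)/2}\log m}{\varepsilon}.$$

In the autopilot game $\nu\ge m^{-O(T)}$. For $\varepsilon=\delta=\frac14$ and a suitable $w=m^{-\Theta(T)}$, the logarithm of the number of episodes needed therefore lies between $\Omega(\Lambda)-O(1)$ and $O(Tm^{(T-L)/2}\log m)$. For comparison, random play takes the car and makes no steering error at least once per $2m^T$ episodes on average.

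Theorem 4.1 is proved in Appendix B, and Theorem 4.2 in Appendix C.

## 5. Discussion

The doubly exponential delay needs three things together: retained data, chance transitions, and a context that forgets how a state was reached. Removing any one of them leaves at most a single exponential.

### 5.1 Limitations and future work

Our predictors are tabular and see the time step, so the results do not cover generalisation across contexts. The bounds on $\log K$ differ by a factor polynomial in $m$ and $T$. For discounted corpora we prove only a lower bound. The sampled process assumes exact pre-training, and its upper bound requires a small episode weight. We report no experiments.

### 5.2 Development of capabilities

Up to polynomial factors, each extra state of context divides the logarithm of the worst-case training time by $\sqrt m$. The extra context carries no information about the future of the environment. It helps by separating the records of skilful agents from those of lucky ones.

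### 5.3 Incoherence as a deliberate limit

Douglas et al. suggest using incoherence to restrict what a simulated agent can do. The autopilot game shows that such a restriction can outlast any practical amount of self-training, even with correct rewards. It is also fragile, since discarding the old corpus removes it in $O(T\log m)$ exact rounds.

## Appendix A. Upper bound proof

### A.1 One round of accumulation

Add a node $\top$ at time $T+1$, reached exactly when $R=1$, with value $1$. An *edge* is a triple $e=(h,a,h')$ on a successful trajectory of positive probability under $\pi_0$. Its transition probability is $\tau(e)=\tau(h'|h,a)$.

A *corpus* $N$ is a nonnegative combination of successful trajectories that gives positive mass to every edge. The mass $N(h)$ of a node is the total mass of the trajectories through it, so $n:=N(h_1)=N(\top)$. A corpus defines a policy, predicted dynamics and a backward kernel:
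$$\pi(a|h)=\frac{N(h,a)}{N(h)},\qquad \hat\tau(e)=\frac{N(e)}{N(h,a)},\qquad \beta(e)=\frac{N(e)}{N(h')}.$$

Let $N'=N+wM^\pi$, where $M^\pi$ is the measure of successful trajectories under $\pi$. Primes denote quantities defined by $N'$, except in the node name $h'$. We abbreviate $V=V^\pi$, $Q=Q^\pi$ and $J=J(\pi)$. For a node or edge $z$, put $\eta(z)=w\,d^\pi(z)/N(z)$.

**Lemma A.1.** *We have*
$$\eta(e)=\eta(h)\frac{\tau(e)}{\hat\tau(e)},\qquad \eta(h')=\sum_{e\text{ into }h'}\beta(e)\eta(e),\qquad \frac{\beta'(e)}{\beta(e)}=\frac{1+\eta(e)V(h')}{1+\eta(h')V(h')}.\tag{1}$$
*Moreover, $\pi'(\cdot|h)$ is a mixture of $\pi(\cdot|h)$ and $\mathcal G(\pi)(\cdot|h)$. Every policy made of such mixtures has values at least $V$.*

*Proof.* The first identity follows from $d^\pi(e)=d^\pi(h)\pi(a|h)\tau(e)$ and $N(e)=N(h)\pi(a|h)\hat\tau(e)$. The second follows from $d^\pi(h')=\sum_{e\text{ into }h'} d^\pi(e)$. The third follows from $M^\pi(e)=d^\pi(e)V(h')$ and $M^\pi(h')=d^\pi(h')V(h')$.

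Similarly, $\pi'=\pi(1+\eta Q)/(1+\eta V)$, which is a mixture as claimed. Finally, $\sum_a\mathcal G(\pi)Q=\sum_a\pi Q^2/V\ge V$. Hence any such mixture has average $Q$ at least $V$, and backward induction gives the last claim. ∎

### A.2 The successful optimal trajectory

Fix a deterministic Markov policy $a^*$ that is optimal from every state. Let $P^*$ be the law of its path $(h_1,e_1,h_2,\dots,e_T,\top)$ conditioned on success, with expectation $\mathbb E^*$. This is a Markov chain with kernel
$$\theta(e)=\tau(e)\frac{V^*(h')}{V^*(h)},\qquad e=(h,a^*,h').$$
Write $c^\pi(h)=V^*(h)/V^\pi(h)\ge1$.

The next lemma uses the classical telescoping argument for EM-type iterations (Arimoto, 1972; Csiszár and Tusnády, 1984).

**Lemma A.2.** *Let $\rho_0=\pi_0$ and $\rho_{j+1}=(1-\alpha_j)\rho_j+\alpha_j\mathcal G(\rho_j)$, with $\alpha_j\in[0,1]$. For every live $h$ at time $t$,*
$$\Big(\sum_{j=0}^k\alpha_j\Big)\log c^{\rho_k}(h)\le(T+1-t)\log m.$$

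*Proof.* For $\rho=\rho_j$, we have $Q^\rho(h,a^*)/V^*(h)=\mathbb E_\theta[1/c^\rho(h')]$. Concavity of the logarithm, used twice, gives
$$\log\frac{\rho_{j+1}(a^*|h)}{\rho_j(a^*|h)}\ge\alpha_j\log\frac{Q^{\rho}(h,a^*)}{V^{\rho}(h)}\ge\alpha_j\big(\log c^{\rho}(h)-\mathbb E_\theta\log c^{\rho}(h')\big).$$
Sum this in expectation along the chain $\theta$ started at $h$. The right side telescopes to $\alpha_j\log c^{\rho_j}(h)$.

Now sum over $j\le k$. The left side totals at most $(T+1-t)\log m$, because $\rho_0(a^*|\cdot)\ge1/m$. By Lemma A.1, $c^{\rho_j}\ge c^{\rho_k}$, which completes the proof. ∎

In accumulated re-training, $\pi_1=\mathcal G(\pi_0)$ and values never decrease. Taking $\alpha_0=\alpha_1=1$ therefore gives, for $h$ at time $t$,
$$c^{\pi_0}(h)\le m^{T+1-t},\qquad c^{\pi_k}(h)\le m^{(T+1-t)/2}\quad(k\ge1).\tag{2}$$

### A.3 A weighted backward divergence

Let $\mu(z)$ be the probability that $P^*$ visits $z$. For a corpus $N$ and a node $h\ne h_1$, define
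$$D(h)=\sum_{e\text{ into }h}\mu(e)\log\frac{\mu(e)/\mu(h)}{\beta(e)}\ge0,\qquad \Psi(N)=\sum_{h\ne h_1}c^\pi(h)D(h).$$
Terms with $\mu(e)=0$ are zero. A context at time $t\le L$ contains its whole history, so it has one incoming edge and $D(h)=0$.

For $N_0$, the kernel $\beta$ is the backward kernel of the Markov chain $P_0=p_{\pi_0}(\cdot\,|R=1)$. The chain rule for relative entropy gives
$$\sum_hD_0(h)=D_{KL}(P^*\|P_0)\le\log\frac{m^TJ_0}{J^*}\le T\log m.\tag{3}$$
The policy of $N_0$ is $\pi_1$, so (2) yields
$$\Psi(N_0)\le T\,m^{(T-L)/2}\log m.\tag{4}$$

Put $x(h)=\eta(h)V^*(h)$ and $x(e)=\eta(e)V^*(h')$. Let $X$ be the maximum of $x(h)$ over $h\ne\top$.

**Lemma A.3.** *For every corpus and every $w>0$,*
$$\Psi(N)-\Psi(N')\ge\log\frac{n+wJ^*}{n+wJ}-\frac T2X^2.$$
*If $L=T$, or if the state transitions are deterministic, then*
$$D(\top)-D'(\top)\ge\log\frac{n+wJ^*}{n+wJ}.$$

*Proof.* On an edge with the optimal action, (1) gives $x(e)=x(h)\theta(e)/\hat\tau(e)$. The function $y\mapsto\log(1+x(h)/y)$ is convex and decreasing, and $\mathbb E_\theta[\hat\tau/\theta]\le1$. By Jensen's inequality,
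$$\mathbb E^*\log(1+x(e_t))\ge\mathbb E^*\log(1+x(h_t)).\tag{5}$$

Let $g_c(x)=c\log(1+x/c)$. Since $c^{\pi'}\le c^\pi$ and $D'\ge0$, (1) gives
$$\Psi(N)-\Psi(N')\ge\sum_hc^\pi(h)\big(D(h)-D'(h)\big)=\mathbb E^*\sum_{t=1}^T\big[g_{c_t}(x(e_t))-g_{c_t}(x(h_{t+1}))\big],$$
where $c_t=c^\pi(h_{t+1})$. For $c\ge1$ and $x\ge0$,
$$\log(1+x)\le g_c(x)\le x\le\log(1+x)+x^2/2.$$
By (5), the expectation of the $t$-th term is therefore at least
$$\mathbb E^*\big[\log(1+x(h_t))-\log(1+x(h_{t+1}))\big]-X^2/2.$$
For $t=T$ no error term is needed, because $c_T=1$. The sum telescopes, and $x(h_1)=wJ^*/n$ while $x(\top)=wJ/n$. This proves the first claim.

For the second claim, we show that $x(e_t)=x(h_{t+1})$ for $t<T$. If $L=T$, this holds because every context has at most one incoming edge. If transitions are deterministic, then $\tau=\hat\tau=1$ on edges not entering $\top$, so (1) makes $\eta$ equal to $w/n$ on those edges and on all contexts.

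Iterating (5) now gives $\mathbb E^*\log(1+x(e_T))\ge\log(1+x(h_1))$. The claim follows, since by (1)
$$D(\top)-D'(\top)=\mathbb E^*\log(1+x(e_T))-\log(1+x(\top)).\qquad∎$$

### A.4 Proof of Theorem 3.4

By Lemma A.1, $\varepsilon_k=1-J_k/J^*$ is nonincreasing. Since $n_{k-1}\le kJ^*$,
$$\log\frac{n_{k-1}+J^*}{n_{k-1}+J_k}\ge\frac{J^*-J_k}{n_{k-1}+J^*}\ge\frac{\varepsilon_k}{k+1}.\tag{6}$$
In the two special cases, sum the second inequality of Lemma A.3 over rounds $1,\dots,k$ and use (3). This gives $\varepsilon_k\log(1+k/2)\le T\log m$.

In general we must control $X_k$, the value of $X$ in round $k$. For an edge $e=(h,a,h')$ with $h$ at time $t$, monotonicity of values gives
$$\hat\tau(e)=\tau(e)\,\frac{\sum_{j<k}d^{\pi_j}(h,a)V^{\pi_j}(h')}{\sum_{j<k}d^{\pi_j}(h,a)Q^{\pi_j}(h,a)}\ge\tau(e)\frac{V^{\pi_0}(h')}{V^*(h)}.$$
By (1) and (2), it follows that $x(e)\le m^{T-t}x(h)$. Also, $x(h')$ is an average of the $x(e)$ over incoming edges, and $x(h_1)\le J^*/(kJ_0)\le m^T/k$. Thus
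$$X_k\le\frac{m^{T(T+1)/2}}{k}.$$
Set $k_0=m^{T(T+2)}-1$. Then
$$\sum_{k>k_0}\frac T2X_k^2\le Tm^{-T}\le\frac12.\tag{7}$$

Next we bound $\Psi(N_{k_0})$. Every trajectory is at most $m^T$ times as likely under any policy as under $\pi_0$. Hence $N_0\le N_{k_0}\le(k_0+1)m^TN_0$, and so
$$D_{k_0}(h)\le D_0(h)+\mu(h)\,T(T+3)\log m.$$
Write $B=T^2m^{(T-L)/2}\log m$. Only times $t>L$ contribute to $\Psi$, so (2) and (3) give
$$\Psi(N_{k_0})\le B+T(T+3)\log m\sum_{t=L+1}^{T+1}m^{(T+1-t)/2}\le B+\frac{4B}{1-2^{-1/2}}\le15B.$$

For $k>k_0$, sum Lemma A.3 over rounds $k_0+1,\dots,k$. Using (6), (7) and $\Psi\ge0$, we obtain
$$\varepsilon_k\log\frac{k+2}{k_0+2}\le15B+\frac12.$$
Finally, $\varepsilon_k\le1$, $B\ge\log2$ and $\log(k_0+2)\le4B$. Therefore $\varepsilon_k\log(k+2)\le20B$. For $k\le k_0$ the same bound is immediate. ∎

## Appendix B. Lower bound proofs

### B.1 The pre-training corpus

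Under random play, a steering agent avoids crashing on the next step with probability
$$q^2+(1-q^2)\frac q{1+q}=q.$$
The same is true of a skidding agent. Both states therefore have value $q^{T+1-t}$ at time $t$. It follows that
$$N_0(h,\text{correct})=qN_0(h)$$
at every live steering context $h$.

Every such context at time $t$ is produced by a history whose first steering step is at some time $j\ge3$ with $t-j\le L-1$. Indeed, either the hand-over is visible in the context, or all $L$ visible states are *steer* and we may take $j=t-L+1$. Counting only this history,
$$N_0(h)\ge\tfrac12q^{j-3}(1-q)\,q^{2(t-j)}\,q^{T+1-t}\ge\tfrac17q^{T+L-3}.\tag{8}$$

Write $N_k(\text{car})$ for the mass of the car action at the start. Summing over the time of the hand-over, including the case in which it never happens, gives
$$N_0(\text{car})=\tfrac12\big(q^{T-1}+(T-1)(1-q)q^{T-2}\big)\le\tfrac12(T-1)q^{T-2}.\tag{9}$$
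The bus alone gives $n_0=J_0\ge\frac14$.

### B.2 Stalled rounds

Let $Z_k=N_k(\text{car})-N_0(\text{car})$ and $\zeta=q^{T+L-2}/(7T)$. Call round $k\ge1$ *stalled* if $Z_{k-1}\le\zeta$. The next lemma applies to the exact process and, with $w_k=w$, to the sampled one.

**Lemma B.1.** *Let $T\ge10$ and $\Lambda\ge1$. In a stalled round, $0.49\le J_k\le\frac12$ and $\kappa(\pi_k)\ge\frac1{200}$. Moreover,*
$$\frac{\mathbb E[Z_k-Z_{k-1}\mid\text{past}]}{\zeta}\le\frac5\Lambda\cdot\frac{w_k}{n_{k-1}}.\tag{10}$$

*Proof.* Every trajectory through a steering context begins with the car. The mass added at such a context $h$ is therefore at most $\zeta$, which is at most $qN_0(h)/T$ by (8). Hence
$$\frac q{1+1/T}\le\pi_k(\text{correct}|h)\le q(1+1/T).\tag{11}$$

On a successful car trajectory, $s_2,\dots,s_{T+1}$ consists of a nonempty block of *auto*, then a block of *steer*, then a block of *skid*. The last block is empty if the middle one is. There are $1+\binom T2\le T^2/2$ such sequences.

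Each sequence has $T-1$ transitions. Apart from at most one hand-over, each transition has conditional probability at most $q(1+1/T)$. Since $(1+1/T)^T<2.8$,
$$Q^{\pi_k}(h_1,\text{car})\le1.4\,T^2q^{T-2}.$$
By (9), we also have $N_{k-1}(\text{car})\le\frac T2q^{T-2}$. The expected increase in $Z$ is therefore
$$w_k\frac{N_{k-1}(\text{car})}{n_{k-1}}Q^{\pi_k}(h_1,\text{car})\le0.7\,T^3q^{2T-4}\frac{w_k}{n_{k-1}}.$$
Dividing by $\zeta$ proves (10).

Since $\Lambda\ge1$, we have $q^{T-2}\le T^{-4}$. The car thus has value below $\frac12$ and is chosen with probability at most $2T^{-3}$. This gives the bounds on $J_k$.

Finally, take a steering context at time $T$. Let $p=\pi_k(\text{correct}|h)$ and $r=q/(1+q)$. Goal-conditioning increases $p$ by
$$\frac{p}{p+(1-p)r}\,(1-p)(1-r)\ge0.47\cdot0.22\cdot0.585>0.06,$$
where we used (11) and $q\le2^{-1/2}$. Pinsker's inequality gives $\kappa(\pi_k)\ge2(0.06)^2>\frac1{200}$. ∎

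### B.3 Proof of Theorem 3.3

By Lemma A.1, $J_j\ge J_0\ge\frac14$ for all $j$, so $n_{j-1}\ge W_{j-1}/4$. Round 1 is stalled. If all rounds before a round $i\le k$ are stalled, then (10) gives
$$\frac{Z_{i-1}}\zeta\le\frac{20}\Lambda\sum_{j=1}^{i-1}\frac{w_j}{W_{j-1}}\le1.$$
By induction, round $k$ is stalled, and Lemma B.1 applies. ∎

### B.4 Proof of Corollary 3.5

Both upper bounds follow from Theorem 3.4. For $L=T$ it gives $K\le2m^{4T}$.

In the autopilot game with equal weights, $n_{j-1}\ge j/4$, so $N_j(\text{car})\le(1+4/j)N_{j-1}(\text{car})$. Since $\prod_{j=1}^{k-1}(1+4/j)=\binom{k+3}4\le k^4$, (9) gives
$$\pi_k(\text{car}|h_1)\le2Tq^{T-2}k^3\qquad(k\ge1).$$
A return of $\frac34$ requires this probability to be at least $\frac12$, and $J_0<\frac34$. Thus, for every $L$,
$$K^3\ge\frac{m^{(T-2)/2}}{4T}.$$
This proves $K=m^{\Theta(T)}$ for $L=T$. It also shows that $\log K>1$ when $T\ge25$, which is the required lower bound if $\Lambda<40$. If $\Lambda\ge40$, Theorem 3.3 gives $\log K\ge\Lambda/20-1\ge\Lambda/40$. ∎

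### B.5 Proof of Theorem 4.1

In round $j$, the total mass $n$ increases by $w$ with probability $J_j$. We have $w/n_{j-1}\le4$, and $\log(1+y)\ge0.4y$ on $[0,4]$. In a stalled round, therefore,
$$\mathbb E\Big[\log\frac{n_j}{n_{j-1}}\,\Big|\,\text{past}\Big]\ge0.49\cdot0.4\,\frac w{n_{j-1}}\ge\frac w{6n_{j-1}}.$$
Let $\sigma$ be the first $j$ with $Z_j>\zeta$. All rounds up to $\sigma$ are stalled. Markov's inequality and (10) give
$$\Pr(\sigma\le k)\le\frac{\mathbb E Z_{\sigma\wedge k}}\zeta\le\frac{30}\Lambda\,\mathbb E\log\frac{n_{\sigma\wedge k}}{n_0}\le\frac{30}\Lambda\log(1+4wk).$$
If $\sigma>k$, then $J_j\le\frac12$ for $1\le j\le k$. ∎

## Appendix C. Upper bound for sampled episodes

We prove Theorem 4.2. Put $A=m^T/(\varepsilon\delta\nu)\ge2$. A quantity is *polynomial* if it is at most $A^{O(1)}$, with an absolute constant in the exponent.

Let $U=4Tm^{(T-L)/2}\log m/\varepsilon$, and let $\bar k$ be the least integer with $\log(1+w\bar k)\ge U$. Then $\log(1+w\bar k)\le U+1$ is polynomial. Each time step has total edge mass $J_0\le1$ in $N_0$, so there are at most $T/\nu$ edges.

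**Smoothness.** Regard the values $V(h)$ and the potential $\Psi$ as functions of the vector $(\log N(e))_e$. Here $\pi$ is obtained by normalising over outgoing edges and $\beta$ by normalising over incoming edges, so both are defined for every real vector.

Each $\pi(a|h)$ and $\beta(e)$ is a ratio of sums of exponentials. The first and second partial derivatives of its logarithm are therefore bounded by $1$. Each $V(h)$ is a sum of trajectory probabilities with total at most $1$, so its first and second partial derivatives are bounded by $T^2+T$.

On the region
$$V(h)\ge\nu/2\ \text{ for all live }h,\qquad \nu\le N(e)\le1+w\bar k\ \text{ for all }e,$$
every $c^\pi(h)$ and $D(h)$ is polynomial. Thus $\Psi$ has polynomial gradient and Hessian there.

**Noise.** Let $\Delta_k(e)=N_k(e)/N_{k-1}(e)-1$. The $i$-th increase of an edge has $\Delta_k(e)\le w/(\nu+(i-1)w)$. Since $w\le\nu$, on every sample path
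$$\sum_{k\ge1}\|\Delta_k\|^2\le\frac{2Tw}{\nu^2}.\tag{12}$$

Let $F$ be $\Psi$ or one of the $V(h)$, and write $\dot F(N)=\frac{d}{dy}F(N+yM^\pi)\big|_{y=0}$. For $F=\Psi$, stop the process at round $\bar k$, or earlier if some value falls below $3\nu/4$. Initially $V^{\pi_1}(h)\ge V^{\pi_0}(h)\ge N_0(h)\ge\nu$. One step changes a value by at most $A^{O(1)}w$, which is below $\nu/4$ if $b$ is large. All steps up to the stopping time therefore stay in the region above.

Taylor's theorem gives
$$F(N_k)-F(N_{k-1})=\langle\nabla F,\Delta_k\rangle+O\big(A^{O(1)}\|\Delta_k\|^2\big).$$
The first term has conditional mean $w\dot F(N_{k-1})$. By (12) and Doob's $L^2$ inequality,
$$\mathbb E\sup_k\Big|F(N_k)-F(N_0)-w\sum_{j<k}\dot F(N_j)\Big|\le A^{O(1)}\sqrt w.$$
The supremum is over all $k$ for the values, and up to the stopping time for $\Psi$. There are polynomially many functions $F$. For a large enough absolute $b$, Markov's inequality and a union bound show that all these suprema are at most $\varepsilon\nu/8$ with probability at least $1-\delta$. We work on that event.

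**Drift.** Lemma A.1 gives $\dot V(h)\ge0$. No value therefore ever falls more than $\varepsilon\nu/4$ below an earlier value at the same context. In particular, the process for $\Psi$ is not stopped before $\bar k$.

In Lemma A.3, $X$ is proportional to the added weight. Dividing by that weight and letting it tend to zero gives
$$\dot\Psi(N_{k-1})\le-\frac{J^*-J_k}{n_{k-1}}\le-\frac{J^*-J_k}{1+w(k-1)}.$$
Suppose that $J_k<J^*-\varepsilon/2$ for all $1\le k\le\bar k$. Since $\sum_{k=1}^{\bar k} w/(1+w(k-1))\ge\log(1+w\bar k)\ge U$, (4) yields
$$\Psi(N_{\bar k})\le T\,m^{(T-L)/2}\log m-\frac{\varepsilon U}2+\frac18<0.$$
This contradicts $\Psi\ge0$. Some $k\le\bar k$ therefore has $J_k\ge J^*-\varepsilon/2$. Every later return is at most $\varepsilon\nu/4$ smaller, and hence is at least $J^*-\varepsilon$. ∎
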